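# Sparse Code Shrinkage Without Orthogonality: A Dimension-Free Comparison with the Bayes Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse code shrinkage removes gaussian noise by one linear transformation followed by scalar nonlinearities. It was proposed as a cheap substitute for optimal estimation in the noisy model of independent component analysis. We determine how good a substitute it can be. For every mixing matrix and noise level, an explicit nonorthogonal version obtains a fixed fraction of the improvement that the Bayes estimator makes over Wiener filtering, in variance-weighted error. The fraction depends only on the source distributions, and it tends to one when each source is only weakly recoverable by a linear filter. Orthogonal transformations admit no such guarantee in mean-square error, even for well-conditioned data. The proofs rest on a two-sided central limit theorem: the excess Fisher information and the negentropy of any linear mixture of sparse sources are given by its third and fourth cumulants, up to factors that depend neither on the dimensions nor on the matrix.

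## 1 Introduction

Sparse code shrinkage (Hyvärinen, 1999) is a denoising method for data that are built from rarely active components. Its natural setting is the noisy model of independent component analysis (ICA),

$$y=x+\nu,\qquad x=As. \tag{1}$$

Here $s$ has $n$ independent nongaussian components, $A\neq0$ is a $d\times n$ matrix with columns $a_j$, and $\nu$ is independent gaussian noise of covariance $\sigma^2I$. The method rotates $y$, applies a scalar function to each coordinate, and rotates back.

Two estimators serve as benchmarks. The Wiener filter is the best linear one, and it ignores sparsity. The Bayes estimator $E[x|y]$ is the best of all, but it requires an $n$-dimensional integration for every observation. The difference between their errors is everything that sparsity has to offer. When $A$ is orthogonal, componentwise processing collects all of it. For other matrices, Hyvärinen (1999) offered the method as an approximation, and asked for larger classes of transformations in which a good one is easy to find.

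In this paper, we show that there is such a class, and that it is needed. With the linear least-squares filters of the sources as the transformation, one layer of scalar nonlinearities always collects a fixed fraction of the possible improvement. The matrix may be overcomplete, coherent or ill-conditioned. On the other hand, there are simple square mixtures for which the best orthogonal transformation collects a fraction $O(n^{-2})$.

The difficulty is to bound what the Bayes estimator can do for an arbitrary $A$. This amounts to finding the exact order of the excess Fisher information of $y$, uniformly in the dimension.

Section 2 solves that problem. Section 3 applies the solution to the choice of the transformation, and Section 4 summarizes the method. Earlier work is discussed in Section 5, and Section 6 concludes. The proofs are in the Appendices.

## 2 Nongaussianity of Linear Mixtures

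### 2.1 Assumptions on the sources

Denote by $\kappa_{k,j}$ the $k$-th cumulant of $s_j$ and by $I_F(s_j)$ its Fisher information. Fix an even integer $m\ge4$ and a number $M$. Throughout, the sources have zero mean and unit variance, and

$$I_F(s_j)\le M,\qquad Es_j^{2m+4}\le M, \tag{2}$$

$$\text{the }\kappa_{m,j}\text{ have a common sign, and }|\kappa_{m,j}|\ge1/M. \tag{3}$$

The main case is $m=4$ with positive kurtoses, the usual meaning of sparsity. It covers the Laplace density and both sparse families of Hyvärinen (1999), the second for $\alpha>10$.

Identically distributed nongaussian sources with finite Fisher information and all moments finite satisfy the assumptions for some $m$ and $M$. Indeed, if all even cumulants beyond the second vanished, $s_1-s_2$ would be gaussian, and so would $s_1$ by Cramér's theorem.

Constants $c,C>0$, including those implied by $\asymp$, depend only on $m$ and $M$ unless stated otherwise.

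### 2.2 Measures of nongaussianity

Let $\Sigma$ be the covariance of $y$, and whiten the data:

$$u=\Sigma^{-1/2}y,\qquad b_j=\Sigma^{-1/2}a_j,\qquad P_{ij}=b_i^Tb_j .$$

The *leverage* $\tau_j=P_{jj}\in[0,1]$ is the fraction of the variance of $s_j$ that a linear filter can recover. Put $\tau=\max_j\tau_j$.

Let $p$ be the density of $u$, and let $\rho(u)=u+\nabla\log p(u)$ be the nonlinear part of its score function. The excess Fisher information is

$$J(y)=E|\rho(u)|^2=\operatorname{tr}\big(\Sigma\, I_F(y)\big)-d .$$

The negentropy $D(y)$ is the Kullback–Leibler divergence of the law of $u$ from the standard gaussian law.

Both quantities are hard to compute. The cumulant tensors of $u$, in contrast, are explicit. For $k\ge3$,

$$K_k=\sum_j\kappa_{k,j}\,b_j^{\otimes k},\qquad \|K_k\|^2=\sum_{i,j}\kappa_{k,i}\kappa_{k,j}P_{ij}^k ,$$

where $\|\cdot\|$ is the Euclidean norm of a tensor. Define

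$$Q=\sum_{k=3}^m\frac{\|K_k\|^2}{(k-1)!},\qquad \tilde Q=\sum_{k=3}^m\frac{\|K_k\|^2}{2\,k!}.$$

### 2.3 A dimension-free central limit theorem

In the following theorem, the gaussian noise may have any covariance, including zero, provided that $\Sigma$ is invertible.

**Theorem 1.** *There is a bounded nondecreasing function $\omega:(0,1]\to[0,\infty)$, depending only on $m$ and $M$, with $\omega(0+)=0$, such that for all $d$, $n$ and $A$,*

$$\frac1{1+\omega(\tau)}\le\frac{J(y)}{Q}\le1+\omega(\tau),\qquad \frac1{1+\omega(\tau)}\le\frac{D(y)}{\tilde Q}\le1+\omega(\tau).$$

For symmetric sparse sources, this gives

$$J(y)\asymp D(y)\asymp\sum_{i,j}\big(a_i^T\Sigma^{-1}a_j\big)^4 . \tag{4}$$

The first two examples concern this case.

**Example 1.** For a scalar mixture $\sum_j\theta_js_j$ with $\sum_j\theta_j^2=1$, both measures are of order $(\sum_j\theta_j^4)^2$.

**Example 2.** Let the $a_j$ form a tight frame with equal norms, without noise, so that $\tau=d/n$. If $P_{ij}^2\le\tau^3$ for $i\ne j$, then $J\asymp D\asymp d\tau^3$. For small fixed $\tau$ and $d\to\infty$, the negentropy diverges. The cumulant formula nevertheless keeps a small relative error.

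**Example 3.** Sources with atoms have infinite Fisher information, but white noise can compensate for this. Suppose that $\|A\|_{op}\le\Lambda\sigma$ with $\Lambda\ge1$. Part of the noise can then be moved into the sources, replacing $s_j$ by $s_j+z_j/\Lambda$ with $z_j$ standard gaussian. This leaves the $K_k$ unchanged. So Theorem 1 holds without the first condition in (2), with $\omega$ depending also on $\Lambda$.

## 3 Finding the Transformation

### 3.1 Wiener filters as the sparse code

Return to white noise with $\sigma>0$, and put $W=A^T\Sigma^{-1}$. Then $Wy$ is the best linear estimate of $s$, and $\hat x_{lin}=AWy$ is the Wiener estimate of $x$. We propose

$$\boxed{\ \hat x=AWy+\sigma^2W^Tg(Wy)\ } \tag{5}$$

where $g$ acts componentwise. For orthogonal $A$, the estimators of this form are exactly those of ordinary sparse code shrinkage.

To specify $g$, recall that the Appell powers $:\!X^k\!:$ of a random variable $X$ are the polynomials in $X$ defined by the formal series

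$$\frac{e^{\theta X}}{Ee^{\theta X}}=\sum_k\frac{\theta^k}{k!}:\!X^k\!:\,.$$

With $X_j=(Wy)_j=b_j^Tu$, we take

$$g_j(X_j)=\lambda\sum_{k=2}^{m-1}\frac{\kappa_{k+1,j}}{k!}:\!X_j^k\!:\,,\qquad\lambda=(1+C_0\sqrt\tau)^{-2}. \tag{6}$$

The constant $C_0=C_0(m,M)$ is fixed in Appendix A. For symmetric sparse sources,

$$g_j(t)=\lambda\kappa_{4,j}\,(t^3-3\tau_jt)/6 .$$

Small activities are thus shrunk more than by the Wiener filter, and large ones less.

For a positive definite weight matrix $H$, define the improvement over Wiener filtering as

$$\Delta_H=E\,(\hat x_{lin}-x)^TH(\hat x_{lin}-x)-E\,(\hat x-x)^TH(\hat x-x).$$

Let $\Delta_H^*$ be the same quantity for the Bayes estimator. The choice $H=I$ gives ordinary mean-square error. The choice $H=\Sigma$ weights each direction by its variance. It is a basis-free counterpart of the weighting that Hyvärinen (1999, Section 3.5) adopted for images.

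**Theorem 2.** *Put $r=(1+\omega(\tau))^{-2}$, so that $r\ge c$ always, and $r\to1$ as $\tau\to0$. For all $d$, $n$, $A$ and $\sigma>0$, the estimator (5)–(6) satisfies the following.*

*(a) In variance-weighted error, $\Delta_\Sigma\ge r\,\Delta^*_\Sigma$.*

*(b) In ordinary mean-square error, $\Delta_I\ge r\,\Delta_I^*/\operatorname{cond}(\Sigma)$. Whatever the condition number,*

$$\frac{\Delta_I}{n\sigma^2}\ge c\Big(\frac{\Delta_I^*}{n\sigma^2}\Big)^m .$$

*(c) If $\Delta_I(t)$ and $\Delta_I^*(t)$ refer to noise variance $t$, then*

$$\int_{\sigma^2}^\infty\Delta_I(t)\frac{dt}{t^2}\ge r\int_{\sigma^2}^\infty\Delta^*_I(t)\frac{dt}{t^2}.$$

### 3.2 What orthogonality costs

An orthogonal basis must do two jobs. It must nearly diagonalize the covariance, to match the Wiener filter, and it must isolate the sources, to improve on it. An uncertainty principle can make these incompatible.

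Let $O$ be an $n\times n$ orthogonal matrix, $n\ge2$, with entries bounded in absolute value by $\sqrt{2/n}$, such as the discrete cosine transform. Consider a filter with a sloping power spectrum:

$$A=O\operatorname{diag}(\sqrt{\gamma_1},\dots,\sqrt{\gamma_n})O^T,\qquad\gamma_k\in[0,1],\quad\gamma_k-\gamma_{k+1}\ge\delta/n. \tag{7}$$

**Theorem 3.** *Let the sources be symmetric, let $m=4$, and let $A$ be as in (7). There are $\sigma_0,c,C$, depending only on $M$ and $\delta>0$, such that for $\sigma\ge\sigma_0$:*

*(a) every estimator that acts componentwise in a fixed orthonormal basis, with any nonlinearities, has $\Delta_I\le C\sigma^{-6}/n$;*

*(b) the estimator (5)–(6) has $\Delta_I\ge c\,\sigma^{-6}n$.*

Part (a) applies to all learned orthonormal bases and to all orthonormal wavelet bases. Both estimators use $n$ scalar nonlinearities, so the loss is due to orthogonality alone.

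### 3.3 The normalized criterion

For images, Hyvärinen (1999) maximized the sum of the normalized Fisher informations of the noise-free components. Up to an additive constant, this is

$$\Phi=\sum_iJ(w_i^Tx),$$

where the $w_i$ are orthonormal. As a shortcut, he orthogonalized the ICA matrix $W_0=A^{-1}$ symmetrically, as $W_0(W_0^TW_0)^{-1/2}$. The shortcut can fail, whereas a sequential rule always comes within a constant of the maximum.

**Corollary 1.** *Let $m=4$, and let $A$ be square and invertible. Every orthonormal basis has $\Phi\le Cn$. Choose each $w_k$ orthogonal to its predecessors, so that $w_k^Tx$ has the largest possible correlation with some source. This basis has $\Phi\ge cn$. For symmetric sources and $A=I+\mathbf 1\mathbf 1^T$, symmetric orthogonalization gives $\Phi\le C/n$.*

## 4 Nonorthogonal Sparse Code Shrinkage

Given the model (1), the method consists of the following steps.

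1. Compute $W=A^T(AA^T+\sigma^2I)^{-1}$.
2. Compute the polynomials (6) from $WA$ and the source cumulants.
3. For each observation $y$, form the activities $Wy$ and apply $g_j$ to the $j$-th of them.
4. Reconstruct by (5).

No optimization is performed for individual observations. Replacing the polynomials by functions $g_j$ with a smaller weighted error preserves the guarantee of Theorem 2(a).

## 5 Discussion

### 5.1 Comparison with information-theoretic central limit theorems

For $m=4$, we have $\tilde Q=\|K_3\|^2/12+\|K_4\|^2/48$. This is the classical approximation of negentropy in projection pursuit and ICA (Jones and Sibson, 1987; Comon, 1994). It is usually derived by assuming that the density is close to gaussian. Theorem 1 justifies it for linear mixtures without that assumption.

The closest rigorous results known to us are the following.

1. In one dimension, Johnson and Barron (2004) and Artstein et al. (2004) assume a Poincaré inequality. They obtain upper bounds of order $1/n$, or $\sum_j\theta_j^4$ for weighted sums. Example 1 shows that the true order for symmetric sources is the square of this. Theorem 3 needs the square.

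2. Bobkov, Chistyakov and Götze (2013, 2014) give asymptotic expansions of negentropy and Fisher information for equally weighted sums of identically distributed terms, in fixed dimension.

3. In growing dimension, Bubeck and Ganguly (2018) bound the negentropy of a linear image under a Poincaré inequality. In Example 2, their bound is at best of order $d\tau$, and the true order is $d\tau^3$.

4. Stein kernels give upper bounds under a Poincaré inequality (Courtade et al., 2019), with faster rates when moments match (Fathi, 2021).

To our knowledge, Theorem 1 is the first result with matching upper and lower bounds for every matrix. It also identifies the leading constant uniformly in the dimension, and it needs neither a Poincaré inequality nor a gaussian component in the sources.

Several tools in the proof are borrowed. The cumulant expansion is that of Barbour (1986), and Appell products are treated by Giraitis and Surgailis (1986). Bounding Fisher information from below by polynomial test functions is classical. Gaining one derivative from each independent block appears in Bobkov et al. (2014), and Bobkov (2019) proves higher integrability of the scores of scalar sums. The additional step here is to arrange this smoothing outside a subspace whose *dimension* is no larger than the error we can afford.

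### 5.2 Connection to other denoising methods

A linear least-squares step followed by a scalar nonlinearity is also the building block of vector approximate message passing (Rangan et al., 2019). Exact Bayes risks are available for certain random matrices, for example rotationally invariant ones with a restricted spectrum (Li et al., 2022). Our bounds are less precise, but they hold for each individual matrix. Pad and Unser (2013) optimized orthogonal transformations for componentwise denoising of stable processes numerically.

### 5.3 Limitations

Theorem 2 compares improvements over the Wiener filter, not total errors, and it assumes that the model is known. We have not optimized the constants, and we do not claim that $r$ is near one when $\tau$ is large. We also do not know whether other nonlinearities can remove the condition number from the first inequality of Theorem 2(b).

## 6 Conclusion

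The nongaussianity of a linear mixture of sparse sources is determined, up to constants, by its low-order cumulants in every dimension. As a result, one layer of scalar nonlinearities on the Wiener estimates of the sources obtains a fixed share of what any denoiser can gain from sparsity. This requires a nonorthogonal transformation: in an orthonormal basis, almost the whole gain can be lost.

## A Preliminaries and the lower bound

Write $\|\cdot\|_2$ for the $L^2$ norm, and $K_kv$ for the contraction of $K_k$ with a vector $v$. A *test function* is a bounded smooth function with bounded derivatives. Put

$$\ell=m+1,\qquad R=\sum_j\tau_j^\ell .$$

Since $m$ is even, (3) gives $\|K_m\|^2\ge M^{-2}\sum_{i,j}P_{ij}^m$. Since $|P_{ij}|\le\tau$, it follows that

$$R+\|K_\ell\|^2\le C\tau Q. \tag{8}$$

The whitened noise is a finite sum of fixed vectors multiplied by independent standard gaussian variables. Split each term into many equal independent parts, and count the parts as additional sources. They satisfy (2) after enlarging $M$, and they change no $K_k$. If they are small enough, they leave $\tau$ unchanged and at most double $R$. So (8) remains valid, and we may assume that

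$$u=\sum_jb_js_j,\qquad\sum_jb_jb_j^T=I. \tag{9}$$

The rest of Appendices A–C uses only (2) and (9).

By (9), $P$ is an orthogonal projection. Hence $\sum_iP_{ij}^2=\tau_j$, and $|\sum_jt_jb_j|^2\le\sum_jt_j^2$ for all real $t_j$. Taking $t_j=\kappa_{k,j}b_j^Tv$, we get for $3\le k\le\ell$

$$\|K_kv\|^2=\sum_{i,j}t_it_jP_{ij}^{k-1}\le\sum_jt_j^2\sum_iP_{ij}^2\le C\sum_j\tau_j(b_j^Tv)^2. \tag{10}$$

Let $p_j$ be the density of $s_j$, and put $\psi_j=-p_j'(s_j)/p_j(s_j)$. These variables are independent and centered, with variances at most $M$. Integration by parts in $s_j$ gives

$$E\,\partial_{b_j}f(u)=E[f(u)\psi_j], \tag{11}$$

also conditionally on the other sources. In particular,

$$-\nabla\log p(u)=E\Big[\sum_jb_j\psi_j\,\Big|\,u\Big],\qquad\rho(u)=E\Big[\sum_jb_j(s_j-\psi_j)\,\Big|\,u\Big]. \tag{12}$$

Define

$$f_0(u)=\sum_{k=2}^{m-1}\frac1{k!}\sum_j\kappa_{k+1,j}\,b_j:\!(b_j^Tu)^k\!:\,,\qquad Q(v)=\sum_{k=2}^{m-1}\frac{\|K_{k+1}v\|^2}{k!}.$$

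The sum of $Q(v)$ over an orthonormal basis is $Q$.

**Lemma 1.** *If $C_0$ in (6) is large enough, then for every $v$,*

$$\|v^T\rho\|_2^2-\|v^T(\rho-\lambda f_0)\|_2^2\ge\lambda Q(v).$$

*In particular, $J\ge\lambda Q$.*

*Proof.* Define the Appell tensors $:\!u^{\otimes k}\!:$ by the formal series $e^{\theta^Tu}/Ee^{\theta^Tu}$. The definition shows that they commute with linear maps, factor over independent variables, and are centered for $k\ge1$. It also gives, for a symmetric tensor $T$,

$$E[u\,\otimes:\!u^{\otimes k}\!:]=K_{k+1},\qquad\partial_v\langle T,:\!u^{\otimes k}\!:\rangle=k\langle Tv,:\!u^{\otimes(k-1)}\!:\rangle .$$

Now $v^Tf_0=\sum_k\langle K_{k+1}v,:\!u^{\otimes k}\!:\rangle/k!$, with $k\ge2$. Integrating by parts,

$$E[(v^T\rho)(v^Tf_0)]=E[(v^Tu)(v^Tf_0)]-E\,\partial_v(v^Tf_0)=Q(v). \tag{13}$$

Next, expand

$$\langle T,:\!u^{\otimes k}\!:\rangle=\sum_{j_1,\dots,j_k}\langle T,b_{j_1}\otimes\dots\otimes b_{j_k}\rangle:\!s_{j_1}\cdots s_{j_k}\!:\,.$$

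The squared coefficients sum to $\|T\|^2$, and terms with different sets of indices are orthogonal. The terms with $k$ distinct indices therefore have total variance at most $k!\|T\|^2$. These parts are orthogonal for different $k$.

The squared coefficients with $j_1=j_2$ sum to

$$\sum_j\|(Tb_j)b_j\|^2\le\tau\sum_j\|Tb_j\|^2=\tau\|T\|^2 .$$

Each set of indices arises from at most $k^k$ tuples. So the terms with a repeated index have total variance at most $C\tau\|T\|^2$.

Consequently, $\|v^Tf_0\|_2^2\le(1+C_0\sqrt\tau)^2Q(v)=Q(v)/\lambda$. By (13), the left side in the lemma is at least $2\lambda Q(v)-\lambda Q(v)$. ∎

## B Smoothing by independent blocks

**Lemma 2.** *For each integer $N\ge1$ and $\eta\in(0,1)$, the sources can be partitioned into blocks $B_1,\dots,B_N$ so that the matrices $S_l=\sum_{j\in B_l}b_jb_j^T$ have altogether at most $C_{N,\eta}R$ eigenvalues below $(1-\eta)/N$.*

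*Proof.* We use the noncommutative Khintchine inequality (Lust-Piquard, 1986). For symmetric matrices $Y_j$, independent random signs $\varepsilon_j$ and an integer $q\ge1$, it states that

$$E\operatorname{tr}\Big(\sum_j\varepsilon_jY_j\Big)^{2q}\le C_q\operatorname{tr}\Big(\sum_jY_j^2\Big)^q .$$

Assign the sources to blocks independently and uniformly, and take $q=\ell-1$. Symmetrization and this inequality give

$$E\operatorname{tr}(S_l-I/N)^{2q}\le C\operatorname{tr}\Big(\sum_j\tau_jb_jb_j^T\Big)^q\le C\sum_j\tau_j^{q+1}=CR .$$

The second step is Jensen's inequality $(\sum_j\tau_j(b_j^Te)^2)^q\le\sum_j\tau_j^q(b_j^Te)^2$, summed over an orthonormal eigenbasis. Each eigenvalue below $(1-\eta)/N$ contributes at least $(\eta/N)^{2q}$ to the trace on the left. So some partition has the stated property. ∎

Fix such a partition with $N=\ell+2$ and $\eta=1/2$. For each $l$, take the span of the eigenvectors of $S_l$ with eigenvalues at least $1/(2N)$, and let $V_0$ be the intersection of these spans. Then

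$$\operatorname{codim}V_0\le CR. \tag{14}$$

Every $v\in V_0$ can be represented within *each* block. With $S_l^+$ the pseudoinverse,

$$v=\sum_{i\in B_l}t_ib_i,\qquad t_i=b_i^TS_l^+v,\qquad\sum_it_i^2\le2N|v|^2. \tag{15}$$

Let $\xi_l$ be the projection of $S_l^+\sum_{i\in B_l}b_i\psi_i$ on $V_0$. The $\xi_l$ are independent and centered, with covariances at most $2NM\cdot I$. For $T\in V_0^{\otimes k}$ and $k\le\ell$, applying (11) once in each of $k$ distinct blocks gives

$$E\langle T,\nabla^kf(u)\rangle=E\big[f(u)\langle T,\xi_{l_1}\otimes\dots\otimes\xi_{l_k}\rangle\big]. \tag{16}$$

Conditioning on $u$, we obtain a function $\Psi(T)$ of $u$, linear in $T$, such that

$$E\langle T,\nabla^kf(u)\rangle=E[f(u)\Psi(T)],\qquad\|\Psi(T)\|_2\le C\|T\|. \tag{17}$$

The identity determines $\Psi(T)$ uniquely. For $k=1$, (17) holds for every vector $h\in\mathbb R^d$, with $\Psi(h)=-h^T\nabla\log p$, by (12).

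**Lemma 3.** *Let $U$ be either $u$, or $u-b_js_j$ for some $j$ with $\tau_j\le1/2$. Let $v\in V_0$ and $h\in\mathbb R^d$.*

*(a) For every test function $f$ and $0\le k\le\ell$,*

$$|E\,\partial_v^kf(U)|\le C|v|^k\|f(U)\|_2,\qquad|E\,\partial_h\partial_v^kf(U)|\le C|h||v|^k\|f(U)\|_2 .$$

*(b) For every Borel function with $|f|\le1$,*

$$\|f(U+v+h)\|_2\le C\big(\|f(U)\|_2+|v|^\ell+|h|\big).$$

*Proof.* The covariance of $U$ is at least $I/2$. So $h=\sum_it_ib_i$ with $|t|^2\le2|h|^2$, where the sum runs over the sources in $U$.

(a) The first bound follows from (16), using blocks that do not contain $j$. For the second, split the representation of $h$ into its $N$ blocks. For each piece, use (11) in that block to remove the derivative along the piece. At least $\ell$ other blocks do not contain $j$, and we use $k$ of them to remove $\partial_v^k$. The resulting weights are independent, so the Cauchy–Schwarz inequality gives the bound.

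(b) Let $q$ be the joint density of any set of sources. Since $\int(\partial_t\sqrt q)^2\le M|t|^2/4$,

$$\int\big(\sqrt{q(\cdot-t)}-\sqrt q\big)^2\le M|t|^2/4. \tag{18}$$

The triangle inequality in $L^2$ now gives $\|f(U+v+h)\|_2\le\|f(U+v)\|_2+C|h|$.

It remains to remove $v$. Let $\mu_1,\dots,\mu_\ell$ be the laws of the sums over $\ell$ blocks that do not contain $j$. A superscript $v$ will denote translation by $v$. We have

$$q(\cdot-t)\le2q+2\big(\sqrt{q(\cdot-t)}-\sqrt q\big)^2 .$$

By (15) and (18), $\mu_l^v$ therefore exceeds $2\mu_l$ by a measure of mass at most $C|v|^2$. Hence $\mu_l=\alpha_l+\beta_l$ with nonnegative measures, where $\alpha_l^v\le2\mu_l$ and $\beta_l$ has mass at most $C|v|^2$. Write

$$\mu_1*\dots*\mu_\ell=\sum_{l=1}^\ell\beta_1*\dots*\beta_{l-1}*\alpha_l*\mu_{l+1}*\dots*\mu_\ell+\beta_1*\dots*\beta_\ell .$$

Translate by $v$, and in the $l$-th term put the translation on $\alpha_l$. That term is then at most $2\mu_1*\dots*\mu_\ell$. The last term has mass at most $C|v|^{2\ell}$. Convolving with the law of the remaining sources gives

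$$Ef(U+v)^2\le2\ell\,Ef(U)^2+C|v|^{2\ell}.\qquad∎$$

**Lemma 4.** *For $v\in V_0$ and $1\le k\le\ell-1$, the variable $\Psi=\Psi(v^{\otimes k})$ satisfies $E[\Psi^2\,1_{|\Psi|>1}]\le C|v|^{2\ell}$.*

*Proof.* First let $|v|=1$. Take a test function with $|f|\le1$ and $a=E|f(u)|>0$. Put $\phi(t)=Ef(u+tv)$ and $t_0=a^{1/(2\ell)}$.

Lemma 3(b), applied to $|f|^{1/2}$, gives $E|f(u+tv)|\le Ca$ for $|t|\le t_0$. On this interval we thus have $|\phi|\le Ca$, and $|\phi^{(\ell)}|\le C\sqrt a$ by Lemma 3(a). The usual interpolation inequality for intermediate derivatives yields

$$|E[f(u)\Psi]|=|\phi^{(k)}(0)|\le C\big(t_0^{-k}a+t_0^{\ell-k}\sqrt a\big)\le Ca^{1-k/(2\ell)} .$$

This extends to Borel functions with $|f|\le1$, by bounded approximation. Taking $f=\operatorname{sign}(\Psi)1_{|\Psi|>z}$ gives $\Pr(|\Psi|>z)\le Cz^{-2\ell/k}$.

For general $v$, homogeneity turns this bound into $C|v|^{2\ell}z^{-2\ell/k}$. Since $2\ell/k>2$, integration over $z\ge1$ finishes the proof. ∎

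## C Expansion of the score function

**Proposition 1.** *Let $V$ be any subspace of $V_0$, with orthogonal projection $\Pi$. Then $\rho=\rho_1+\rho_2$, where for every $v\in\mathbb R^d$,*

$$v^T\rho_1=\sum_{k=2}^{\ell-1}\frac1{k!}\Psi\big(\Pi^{\otimes k}(K_{k+1}v)\big),\qquad\|\rho_2\|_2^2\le C(R+\operatorname{codim}V).$$

*Proof.* Put $b_j'=\Pi b_j$, $b_j''=b_j-b_j'$, $\epsilon_j=\tau_j^{\ell/2}+|b_j''|$, and

$$e_j=E[s_j|u]-\sum_{k=1}^{\ell-1}\frac{\kappa_{k+1,j}}{k!}\Psi(b_j'^{\otimes k}).$$

We claim that

$$\|e_j\|_2\le C\epsilon_j. \tag{19}$$

Assume this for the moment. By (9), $\rho=\sum_jb_j\big(E[s_j|u]-\Psi(b_j)\big)$. Since $\kappa_{2,j}=1$, it follows that

$$\rho_2=\sum_jb_j\big(e_j-\Psi(b_j'')\big).$$

Hence $\|\rho_2\|_2^2\le C\sum_j\epsilon_j^2$. The proposition follows, because $\sum_j|b_j''|^2=\operatorname{codim}V$.

If $\tau_j>1/2$, then (19) is immediate from (17). Otherwise, drop the index $j$ and put $U=u-bs$, which is independent of $s$.

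*Step 1: shifted norms.* Let $f$ be Borel with $|f|\le1$, and put $\zeta=\|f(u)\|_2+\epsilon$. Lemma 3(b), applied to $f(\cdot+tb)$, gives

$$\|f(U)\|_2\le C\big(\|f(U+tb)\|_2+(1+|t|)^\ell\epsilon\big).$$

Averaging $t$ over the law of $s$ gives $\|f(U)\|_2\le C\zeta$. A second application of Lemma 3(b) yields

$$\|f(U+tb'+t'b'')\|_2\le C(1+z)^\ell\zeta\qquad\text{for }|t|,|t'|\le z. \tag{20}$$

*Step 2: bounded test functions.* Let $f$ also be a test function, and put $F(t,t')=Ef(U+tb'+t'b'')$. By (17),

$$E[e\,f(u)]=E[sF(s,s)]-\sum_{k=1}^{\ell-1}\frac{\kappa_{k+1}}{k!}E\,\partial_1^kF(s,s).$$

Lemma 3(a) and (20) give, for $0\le k<\ell$,

$$|\partial_1^kF(t,t)-\partial_1^kF(t,0)|\le C\epsilon\zeta(1+|t|)^{\ell+1}.$$

So, with $\phi(t)=F(t,0)$, the quantity $E[e\,f(u)]$ differs by at most $C\epsilon\zeta$ from

$$E[s\phi(s)]-\sum_{k=1}^{\ell-1}\frac{\kappa_{k+1}}{k!}E\phi^{(k)}(s). \tag{21}$$

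Expression (21) vanishes when $\phi$ is a polynomial of degree less than $\ell$. This is the recursion that relates moments and cumulants. We may therefore subtract from $\phi$ its Taylor polynomial of degree $\ell-1$ at zero.

By Lemma 3(a) and (20), $|\phi^{(\ell)}(t)|\le C\epsilon\zeta(1+|t|)^\ell$. The Taylor remainder and its first $\ell-1$ derivatives are then bounded by $C\epsilon\zeta(1+|t|)^{2\ell}$. Using (2), we conclude that

$$|E[e\,f(u)]|\le C\epsilon\big(\|f(u)\|_2+\epsilon\big). \tag{22}$$

By bounded approximation, (22) holds for all Borel functions with $|f|\le1$.

*Step 3: removing the bound on $f$.* Let $f$ be $e$ clipped to $[-1,1]$. Then $\|f\|_2^2\le E[ef]$, so (22) gives $\|f\|_2\le C\epsilon$. For the set $\mathcal A=\{|e|>1\}$, this means that

$$E[e^21_{\mathcal A^c}]+\Pr(\mathcal A)\le C\epsilon^2 .$$

On $\mathcal A$, we bound the terms of $e$ separately. Applying (20) to $1_{\mathcal A}$ gives

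$$E\big[E[s|u]^2\,1_{\mathcal A}\big]\le E[s^21_{\mathcal A}]\le C\epsilon^2\,E\big[s^2(1+|s|)^{2\ell}\big]\le C\epsilon^2,$$

since $2\ell+2=2m+4$. By Lemma 4,

$$E[\Psi(b'^{\otimes k})^21_{\mathcal A}]\le\Pr(\mathcal A)+C|b'|^{2\ell}\le C\epsilon^2 .$$

This proves (19). ∎

Taking $V=V_0$, and using (14) and (17), we obtain

$$J\le C\Big(\sum_{k=3}^\ell\|K_k\|^2+R\Big). \tag{23}$$

With (10), the same decomposition gives the matrix inequality

$$E\rho\rho^T\preceq C\sum_j\tau_jb_jb_j^T+Z,\qquad Z\succeq0,\quad\operatorname{tr}Z\le CR, \tag{24}$$

where $Z=2E\rho_2\rho_2^T$.

## D Proof of Theorem 1

Lemma 1, (8) and (23) give $\lambda Q\le J\le CQ$. We next show that the upper constant tends to one as $\tau\to0$. The idea is to repeat (16) with many blocks, each of which is nearly gaussian by (24).

**Nearly gaussian blocks.** Fix $N\ge\ell$ and $\eta\in(0,1/2)$, and take a new partition from Lemma 2. Constants $C'$ may depend also on $N$ and $\eta$. Let $u_l$ be the sum over block $l$. Let $E_l$ be the span of the eigenvectors of $S_l$ with eigenvalues at least $(1-\eta)/N$.

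Whiten $u_l$ on the range of $S_l$. This gives a model of the form (9), with columns $\tilde b_j=(S_l^+)^{1/2}b_j$. Let $\theta_j\le1$ be the squared norm of the component of $\tilde b_j$ orthogonal to $E_l$. The new leverages satisfy

$$\tilde\tau_j\le2N\tau_j+\theta_j,\qquad\sum_{j\in B_l}\theta_j\le\operatorname{codim}E_l\le C'R .$$

In particular, $\sum_j\tilde\tau_j^\ell\le C'R$.

The Fisher information matrix of a whitened vector is $I+E\rho\rho^T$. By (24), that of the whitened block is at most

$$(1+CN\tau)I+Z_l,\qquad Z_l\succeq0,\quad\operatorname{tr}Z_l\le C'R .$$

Suppose that $CN\tau\le\eta$. At most $C'R$ eigenvalues of $Z_l$ exceed $\eta$. So there is a subspace $V_l\subset E_l$, of codimension at most $C'R$ in $\mathbb R^d$, along which the score of $u_l$ has covariance at most $\chi N\cdot I$, where

$$\chi=\frac{1+2\eta}{1-\eta}.$$

**The leading constant.** Put $V=V_0\cap V_1\cap\dots\cap V_N$, and let $\xi_l$ now be minus the projection on $V$ of the score of $u_l$. For $T\in V^{\otimes k}$, identity (16) holds with these vectors. Averaging over the choice of blocks,

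$$\Psi(T)=E\Big[\binom Nk^{-1}\sum_{l_1<\dots<l_k}\langle T,\xi_{l_1}\otimes\dots\otimes\xi_{l_k}\rangle\,\Big|\,u\Big].$$

Inside the conditional expectation, terms with different sets of blocks are orthogonal, also for different $k$. Apply Proposition 1 with this $V$, and sum over an orthonormal basis of vectors $v$:

$$\|\rho_1\|_2^2\le\sum_{k=2}^{\ell-1}\frac{(\chi N)^k}{k!\binom Nk}\cdot\frac{\|K_{k+1}\|^2}{k!},\qquad\|\rho_2\|_2^2\le C'R .$$

The first factor in each term tends to one as $N\to\infty$ and $\eta\to0$. By (8), both $R$ and the term $k=\ell-1$ are at most $C'\tau Q$. Letting first $\tau\to0$, and then $N\to\infty$ and $\eta\to0$, we get $\limsup_{\tau\to0}J/Q\le1$, uniformly over all models.

Define $1+\omega(t)$ as the supremum of $\max(J/Q,1/\lambda)$ over the models with $\tau\le t$. This function has the required properties, and the assertion on $J$ follows.

**Negentropy.** Let $u_t=e^{-t}u+\sqrt{1-e^{-2t}}\,z$, with $z$ independent and standard gaussian. De Bruijn's identity states that $D(u)=\int_0^\infty J(u_t)\,dt$. The vector $u_t$ is again of the form (1), with leverages $e^{-2t}\tau_j$ and cumulant tensors $e^{-kt}K_k$. The integral of its value of $Q$ is $\tilde Q$. Integrating the bounds on $J(u_t)$ proves the assertion on $D$. ∎

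## E Proof of Theorem 2

Tweedie's formula $E[x|y]=y+\sigma^2\nabla\log p_y(y)$ and the definition (5) give

$$E[x|y]=\hat x_{lin}+\sigma^2\Sigma^{-1/2}\rho(u),\qquad\hat x=\hat x_{lin}+\sigma^2\Sigma^{-1/2}\lambda f_0(u).$$

The error $x-E[x|y]$ is orthogonal to all square-integrable functions of $y$. Put $L=\Sigma^{-1/2}H^{1/2}$, and let $e$ run over an orthonormal basis. Lemma 1 gives

$$\Delta_H^*=\sigma^4E|L^T\rho|^2,\qquad\Delta_H\ge\sigma^4\lambda\sum_eQ(Le). \tag{25}$$

**(a)** For $H=\Sigma$, we have $\Delta^*_\Sigma=\sigma^4J$ and $\Delta_\Sigma\ge\sigma^4\lambda Q\ge r\sigma^4J$.

**(b)** For $H=I$, (25) gives

$$\Delta_I^*\le\sigma^4J\,\|\Sigma^{-1}\|_{op},\qquad\Delta_I\ge\sigma^4\lambda Q/\|\Sigma\|_{op}.$$

This proves the first inequality.

For the second, put $\Gamma=\sigma^2\Sigma^{-1}\preceq I$, and $\theta_j=b_j^T\Gamma b_j$ for the $n$ original sources. The gaussian sources contribute nothing to $\rho$ in (12), so $\Delta_I^*\le M\sigma^2\sum_j\theta_j$. Since $\Gamma^{1/2}$ is a contraction, (3) gives

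$$\sum_e\|K_m\Gamma^{1/2}e\|^2\ge\|(\Gamma^{1/2})^{\otimes m}K_m\|^2=\sum_{i,j}\kappa_{m,i}\kappa_{m,j}(b_i^T\Gamma b_j)^m\ge M^{-2}\sum_j\theta_j^m .$$

Thus $\Delta_I\ge c\sigma^2\sum_j\theta_j^m$, and Jensen's inequality finishes the proof.

**(c)** At noise variance $t$, we have $dP_{ij}/dt=-b_i^T\Sigma^{-1}b_j$. Hence

$$\sum_eQ(\Sigma^{-1/2}e)=-2\,\frac{d\tilde Q}{dt}.$$

De Bruijn's identity gives $\Delta_I^*(t)/t^2=-2\,dD/dt$. Both $\tilde Q$ and $D$ vanish as $t\to\infty$, and $\lambda$ is nondecreasing in $t$. So the left integral in (c) is at least $2\lambda\tilde Q$, and the right integral equals $2D$, both evaluated at $t=\sigma^2$. Finally, $\lambda\tilde Q\ge rD$ by Theorem 1. ∎

## F Proof of Theorem 3 and Corollary 1

**Theorem 3.** Constants may now depend on $\delta$, and we take $\sigma\ge1$.

For a unit vector $w$, the least error in estimating $w^Tx$ from $w^Ty$ is $\sigma^2-\sigma^4I_F(w^Ty)$. The error of the Wiener filter along $w$ is $\sigma^2-\sigma^4w^T\Sigma^{-1}w$. So a componentwise estimator in the basis $(w_i)$ has

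$$\Delta_I\le\sigma^4\sum_i\big[I_F(w_i^Ty)-w_i^T\Sigma^{-1}w_i\big]. \tag{26}$$

Fix $w$. The numbers $\pi_k=(O^Tw)_k^2$ sum to one. Let $\bar\gamma$ and $\beta^2$ be the mean and variance of the $\gamma_k$ under these weights. The variance of $w^Ty$ is $\sigma^2+\bar\gamma$, and

$$w^T\Sigma^{-1}w-\frac1{\sigma^2+\bar\gamma}=\sum_k\frac{\pi_k(\gamma_k-\bar\gamma)^2}{(\sigma^2+\gamma_k)(\sigma^2+\bar\gamma)^2}\ge\frac{\beta^2}{8\sigma^6}. \tag{27}$$

Put $h=\beta+1/n$. By the Cauchy–Schwarz inequality and the separation of the $\gamma_k$,

$$\Big(\sum_k\sqrt{\pi_k}\Big)^2\le\Big(1+\frac{\beta^2}{h^2}\Big)\sum_k\frac{h^2}{h^2+(\gamma_k-\bar\gamma)^2}\le Cnh .$$

The vector $\theta=A^Tw$ has $|\theta|\le1$, and the bound on the entries of $O$ gives $\max_j\theta_j^2\le Ch$. Theorem 1, applied to the scalar $w^Ty$, now yields

$$J(w^Ty)\le C\sigma^{-8}\Big(\sum_j\theta_j^4\Big)^2\le C\sigma^{-8}h^2 .$$

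This is also true, trivially, if $\theta=0$. Since $I_F(w^Ty)=(1+J(w^Ty))/(\sigma^2+\bar\gamma)$, (27) gives

$$I_F(w^Ty)-w^T\Sigma^{-1}w\le-\frac{\beta^2}{8\sigma^6}+\frac{C(\beta^2+n^{-2})}{\sigma^{10}} .$$

For $\sigma\ge\sigma_0$, this is at most $C\sigma^{-10}n^{-2}$. Summing in (26) proves (a).

For (b), note that $\sum_j\tau_j=\sum_k\gamma_k/(\gamma_k+\sigma^2)\ge cn/\sigma^2$. Hence $Q\ge c\sum_j\tau_j^4\ge cn\sigma^{-8}$. By (25),

$$\Delta_I\ge\frac{\sigma^4\lambda Q}{1+\sigma^2}\ge cn\sigma^{-6}.\qquad∎$$

**Corollary 1.** By (12) in dimension one, $J(w^Tx)\le M$ for every $w\neq0$. So $\Phi\le Mn$.

At step $k$ of the sequential rule, the admissible vectors $A^Tw$ form a subspace of dimension $n-k+1$. Its orthogonal projection has a diagonal entry at least $(n-k+1)/n$, say the $j$-th. Projecting the $j$-th coordinate vector gives an admissible $w$ for which the squared correlation of $w^Tx$ and $s_j$ is at least this large. That squared correlation is the leverage of $s_j$ in the scalar mixture $w^Tx$. By Theorem 1,

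$$J(w_k^Tx)\ge c\Big(\frac{n-k+1}n\Big)^4,$$

and summing over $k$ gives $\Phi\ge cn$.

For $A=I+\mathbf 1\mathbf 1^T$, the matrix $W_0$ is symmetric and positive definite, so its symmetric orthogonalization is $I$. Each component $x_i$ has one coefficient equal to 2 and $n-1$ coefficients equal to 1. By Example 1, $J(x_i)\le C/n^2$, and so $\Phi\le C/n$. ∎
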